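# Independent Component Analysis from One Record of Sources with Arbitrary Mixed Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability theorems for independent component analysis (ICA) concern the law of the mixtures, but the data usually consist of one record. For sources with mixed spectra the distinction matters: independent sources that share a frequency keep a fixed phase relation, so time averages do not factorize. We prove a Darmois–Skitovich theorem for one record. It covers all independent stationary sources of finite variance that do not consist of spectral lines alone, and it needs no ergodicity, mixing or smoothness. The only obstruction to separation is a pair of *twins*: two sources whose paths, once their lines are removed, are Gaussian with proportional, possibly periodic, covariances. One explicit estimator is consistent whenever there are no twins, and also when lines at irrational frequencies distinguish the twins. For sources without lines, and for two sources in a harmonic model with irrational frequencies, it is consistent whenever any estimator is, even one that knows the source laws. We also give a confidence set that is valid in finite samples for all stationary sources.

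## 1 Introduction

ICA seeks to undo an unknown linear mixing of independent signals. In the instantaneous model,
$$
\mathbf X(t)=\mathbf A\mathbf S(t),\qquad t\in\mathbb Z, \tag{1}
$$
the matrix $\mathbf A$ is invertible and the $M\ge2$ source processes $S_1,\dots,S_M$ are independent. The aim is to find $\mathbf W_0=\mathbf A^{-1}$ up to the order and scale of its rows.

Comon [2] deduced from the Darmois–Skitovich theorem [3] that the law of $\mathbf X$ determines $\mathbf W_0$ when at most one source is Gaussian. Gaussian time series can be separated when their spectra are not proportional [4, 5], and the two criteria can be combined [6]. These are statements about the law. Consistency proofs, such as that in [7], pass from the record to the law under assumptions that make the vector process $\mathbf S$ ergodic.

Lee, Shen and Truong [1] point out that EEG and similar sources contain sinusoids as well as noise, and they propose a Whittle estimator, cICA-LSP, for such mixed spectra. Their asymptotic theory treats linear processes, which have no lines. With lines, $\mathbf S$ may fail to be ergodic even when every source is ergodic. In their first simulation design, every estimator based on prewhitening is inconsistent (Example 1). Removing the lines does not settle the matter. There are ergodic non-Gaussian sources without lines that no estimator can separate consistently (Example 2).

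Parts of this difficulty are known. Ferréol and Chevalier [8] studied how cyclostationarity disturbs standard methods, and [9, 10] give criteria and algorithms for cyclostationary sources. Mesters and Zwiernik [11] and Ribot, Seigal and Zwiernik [12] identify $\mathbf A$ under assumptions weaker than independence, provided a cumulant tensor is generic. Ryabko [13] discusses how nonergodic products obstruct tests of independence. To our knowledge, no earlier result identifies the obstruction to separating general stationary sources from one record.

We identify that obstruction and construct an estimator that succeeds in its absence. The main difficulty is that competing unmixing matrices give outputs that are independent conditionally on *different* periodic structures. We use the Furstenberg–Zimmer structure theory to find a common conditioning. We then extend Furstenberg's filtering theorem [14] to distal processes that need not be disjoint.

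Section 2 defines the source model and the estimator, and Section 3 gives three examples. Section 4 states and proves the results.

## 2 Independent Component Analysis via Clipped Fourier Transforms

### 2.1 Review of Time Averages

Let $\theta$ be the shift, $(\theta y)(t)=y(t+1)$. For a scalar or vector path $y$ and an integer $q\ge1$, define the weak limit
$$
\mathcal L_q(y)=\lim_{n\to\infty}\frac1n\sum_{u<n}\delta_{\theta^{qu}y}.
$$
If $V$ is strictly stationary, then $\mathcal L_q(V)$ exists almost surely, is ergodic for $\theta^q$, and is the conditional law of $V$ given $\mathcal L_q(V)$. This is the ergodic decomposition. Time averages of the record therefore converge to expectations under $\lambda=\mathcal L_1(\mathbf S)$. This law need not be the product of its marginals.

For a complex sequence $f$ and $r_k=2\pi k/T$, put
$$
d_k(f)=\frac1T\sum_{t=0}^{T-1}f(t)e^{-\mathrm i r_kt},\qquad
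\|f\|_T^2=\frac1T\sum_{t=0}^{T-1}|f(t)|^2=\sum_{k=0}^{T-1}|d_k(f)|^2 .
$$
Let $D_T(x)=T^{-1}\sum_{t=0}^{T-1}e^{\mathrm i xt}$, so that $|D_T(x)|\le 1/(T|\sin(x/2)|)$. For each $\omega$, the numbers $|D_T(r_k-\omega)|$ split into two sequences, indexed by $u=0,1,\dots$, whose terms are at most
$$
\min\{1,1/(2u)\}. \tag{2}
$$

### 2.2 Source Model

Throughout, the sources are real, independent and strictly stationary, with finite variance. By the Wiener–Wintner theorem [20], almost surely the amplitudes
$$
Z_j(\omega)=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}S_j(t)e^{-\mathrm i\omega t}
$$
exist for all $\omega$. Source $j$ has a *line* at $\omega$ if $Z_j(\omega)\ne0$. Its *background* is
$$
Y_j(t)=S_j(t)-\sum_{\omega\in(-\pi,\pi]}Z_j(\omega)e^{\mathrm i\omega t},
$$
where the series is the mean square limit of the sums over $|Z_j(\omega)|>\varepsilon$. The lines may be infinite in number, random in position and dependent on the background. We call $\omega$ *irrational* if $\omega/\pi\notin\mathbb Q$.

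**Definition 1.** Sources $i\ne j$ are *twins* in a given realization if, for some $q\ge1$ and $c>0$, $\mathcal L_q(Y_i)$ and $\mathcal L_q(cY_j)$ are the same centred Gaussian law.

For mixing backgrounds this means that $Y_i$ and $Y_j$ are Gaussian with proportional spectra. In general, being twins is an event.

A special case of our setting is the harmonic model used in [1],
$$
S_j(t)=\sum_{p=1}^{P_j}R_{jp}\cos(\omega_{jp}t+\phi_{jp})+Y_j(t). \tag{3}
$$
Here $P_j\ge0$, the frequencies of each source are fixed distinct points of $(0,\pi)$, and the phases are uniform. The process $Y_j$ is stationary and has no lines. All amplitudes, phases and backgrounds are independent.

### 2.3 Algorithm

Let $\mathcal W$ be the compact set of all $M\times M$ matrices with rows of unit length, and scale the sources so that $\mathbf W_0\in\mathcal W$. Write $\operatorname{dist}(\mathbf W,\mathbf W')$ for the Frobenius distance between the row-normalized matrices, minimized over signed permutations of the rows. An estimator is *consistent* if its distance from $\mathbf W_0$ tends to zero in probability for every $\mathbf A$.

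Let $n_T=\lfloor(\log_2T)/6\rfloor$. To avoid edge corrections, we take the record to be $\mathbf X(0),\dots,\mathbf X(T+n_T)$. For $\mathbf W\in\mathcal W$, put $\mathbf V=\mathbf W\mathbf X$. The contrast has two parts.

The first part measures dependence that is not carried by sharp spectral peaks. List all pairs $(j,\xi)$, where $j\le M$ and $\xi=(\xi_{is})_{i\le M,\,s\ge0}$ is a finitely supported rational array. Arrange the list so that its $n$th array vanishes for $s>n$. The $n$th pair defines
$$
f_n(t)=\exp\Big\{\mathrm i\sum_s\xi_{js}V_j(t+s)\Big\},\qquad
g_n(t)=\exp\Big\{\mathrm i\sum_{i\ne j}\sum_s\xi_{is}V_i(t+s)\Big\}.
$$
Let $[z]_\varepsilon$ be the projection of $z\in\mathbb C$ onto the disc $\{|z|\le\varepsilon\}$, and set
$$
a_T(n,l;\mathbf W)=\sum_k\,[d_k(f_n)]_{2^{-l}}\;\overline{d_k(g_n)},\qquad
Q_T^c(\mathbf W)=\sum_{n,l=1}^{n_T}2^{-n}|a_T(n,l;\mathbf W)|^2 .
$$

The second part detects a line that appears in two outputs with equal or opposite phase. For $N=2^l$, let
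$$
E_N=\{\omega:|\sin(u\omega)|>1/(2N)\text{ for }1\le u<N\},\qquad
\Phi_N(z)=|z|\,|D_N(2\arg z)|^2,
$$
with $\Phi_N(0)=0$, and set
$$
b_T(i,j,l;\mathbf W)=\sum_{k:\,r_k\in E_N}\Phi_N\big(d_k(V_i)\overline{d_k(V_j)}\big),\qquad
Q_T^d(\mathbf W)=\sum_{i<j}\sum_{l=1}^{n_T}b_T(i,j,l;\mathbf W).
$$

**The estimator** $\widehat{\mathbf W}_T$ is any measurable minimizer of the continuous function $Q_T^c+Q_T^d$ over $\mathcal W$.

*Remarks.*

1. The data are not prewhitened, and no frequency or period is estimated.
2. Exponential features are familiar from characteristic-function ICA [21]. The analysis of $Q_T^d$ shifts one source against another, as in the shift test of Harris [22].

## 3 Examples

**Example 1 (a shared line).** Take Simulation Study I of [1], with uniform phases. Sources 1 and 3 share exactly one frequency, $2\pi/64$, and both have amplitude 2 there. Their sample covariance tends to $2\cos(\phi_{12}-\phi_{31})$, which is almost surely nonzero. Hence no estimator whose outputs have zero sample correlation is consistent. This includes cICA-LSP and the prewhitened forms of SOBI, JADE and FastICA.

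Only two of the backgrounds are Gaussian, one white and one a first-order moving average. There are no twins, so $\widehat{\mathbf W}_T$ is consistent by Theorem 1.

**Example 2 (a hidden period).** Let $S_j(t)=v(t+\tau_j)\epsilon_j(t)$ for $j=1,2$. Here $v$ alternates between 1 and 2, the $\tau_j$ are fair coins, and the $\epsilon_j$ are standard Gaussian white noises, all independent. The sources are ergodic and non-Gaussian and have no lines. The law of $\mathbf X$ identifies $\mathbf A$. But the sources are twins when $\tau_1=\tau_2$, so by Theorem 2 no estimator is consistent.

Now replace $v(t+\tau_j)$ by $2+\cos(\omega t+\phi_j)$, with $\omega$ irrational and uniform phases. The sample covariance of $S_1^2$ and $S_2^2$ has a nonzero limit. However, no $\mathcal L_q(S_j)$ is Gaussian, so $\widehat{\mathbf W}_T$ is consistent.

**Example 3 (rational lines).** Let $u_p(t)=\cos(2\pi t/p)$, and put
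$$
\mathbf h=\begin{pmatrix}u_3+u_5\\u_5\end{pmatrix},\qquad
\mathbf O=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
\mathbf h'=\mathbf O\mathbf h=\frac1{\sqrt2}\begin{pmatrix}u_3+2u_5\\u_3\end{pmatrix}.
$$
Let $\tau_1,\tau_2$ be independent and uniform modulo 15. One model has $\mathbf A=\mathbf I$ and $S_j(t)=h_j(t+\tau_j)+\epsilon_j(t)$. Another has $\mathbf A=\mathbf O$ and $\mathbf h'$ in place of $\mathbf h$. In each model, the first source has a line that its twin lacks. Given $\tau_1=\tau_2$, the two records have the same law, so no estimator is consistent in both models. Thus the word "irrational" cannot be removed from Condition 2 below.

## 4 Consistency and Its Limits

### 4.1 Statement of the Results

The first condition excludes sources that consist of lines alone.

**Condition 1.** Almost surely, no background is identically zero.

The second condition holds automatically when there are no twins.

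**Condition 2.** Almost surely, for every set $J$ of two or more pairwise twin sources, there is an irrational frequency at which exactly one member of $J$ has a line.

**Theorem 1.** Under Conditions 1 and 2, $\operatorname{dist}(\widehat{\mathbf W}_T,\mathbf W_0)\to0$ in probability.

**Theorem 2.** Assume Condition 1 and model (3), where each $R_{jp}$ has a positive density on $(0,\infty)$. Suppose that two sources have the same set of frequencies, possibly empty, and are twins with positive probability. Then no estimator is consistent, even if it may depend on the source laws.

The two theorems immediately give exact criteria.

**Corollary 1.** Assume Condition 1. In either case below, a consistent estimator that knows the source laws exists if and only if Condition 2 holds, and then $\widehat{\mathbf W}_T$ is consistent.

- (a) The sources have no lines and are otherwise arbitrary.
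- (b) The sources follow (3) with positive amplitude densities and irrational frequencies, and almost surely no three are pairwise twins. The last requirement is vacuous for $M=2$.

Moreover, for any $M$, given background laws permit consistent separation for every choice of lines if and only if twins have probability zero.

The first part of the contrast also yields a confidence set.

**Theorem 3.** Let $\mathcal C_T=\{\mathbf W\in\mathcal W:Q_T^c(\mathbf W)\le11/\alpha\}$, where $0<\alpha<1$. For every $T$ and all sources, $\Pr(\mathbf W_0\in\mathcal C_T)\ge1-\alpha$. Under Condition 1, almost surely on the event that there are no twins,
$$
\sup_{\mathbf W\in\mathcal C_T}\operatorname{dist}(\mathbf W,\mathbf W_0)\to0\qquad(\sup\emptyset=0).
$$

Theorems 1 and 3 rest on a description of the independence that one record retains. In an ergodic system, let $\mathcal K$ be the *Kronecker factor*, the $\sigma$-field generated by the eigenfunctions of $\theta$. Put $f^c=f-\mathsf E(f\mid\mathcal K)$.

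**Definition 2.** A process $\mathbf V=\mathbf B\mathbf S$ is *quasi-independent* under $\lambda$ if $\mathsf E_\lambda(f^c\bar g)=0$ for every $j$, every square integrable function $f$ of the path $V_j$, and every square integrable function $g$ of the remaining paths $(V_i)_{i\ne j}$.

**Theorem 4 (Darmois–Skitovich theorem for one record).** Under Condition 1, the following holds for almost every realization, with $\lambda=\mathcal L_1(\mathbf S)$.

- (a) $\mathbf S$ is quasi-independent under $\lambda$.
- (b) Let $\mathbf B$ be any $M\times M$ matrix without zero rows such that $\mathbf B\mathbf S$ is quasi-independent under $\lambda$. Then $\mathbf B$ is invertible, and sources that enter the same row are twins.

More precisely, in (b), the support of any row with two or more nonzero entries lies in a set $J$ of pairwise twins with two properties. Each column in $J$ has at least two nonzero entries, and each row whose support meets $J$ is supported in $J$.

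### 4.2 Proofs

We first prove Theorem 4. We then show that the contrast is bounded in probability at $\mathbf W_0$ and diverges elsewhere. Theorem 2 comes last.

Given $\mathcal L_1(S_1),\dots,\mathcal L_1(S_M)$, the sources are independent and each is ergodic with finite variance. Lines, backgrounds and twins are defined from the paths, so this conditioning does not change them. **For Theorems 1, 3 and 4 we may therefore assume that each source is ergodic.** The marginals of $\lambda$ are then the source laws, $Y_j(t)=S_j(t)^c$, and Condition 1 says that $\mathsf EY_j(0)^2>0$.

#### 4.2.1 Results used

A *factor* is a shift-invariant sub-$\sigma$-field. We use five classical results.

**(F1) Eigenfunctions** [19, 20]. The eigenvalues of an ergodic system are simple and form a countable subgroup of the circle. Each subgroup of eigenvalues gives a factor map onto a rotation of its compact dual group. The operator $\mathsf E(\cdot\mid\mathcal K)$ is a spectral projection of $\theta$, so it commutes with conditioning on any factor. The function $f^c$ has a continuous spectral measure, and almost surely
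$$
\sup_\omega\Big|\frac1T\sum_{t<T}e^{-\mathrm i\omega t}f^c\circ\theta^t\Big|\to0 .
$$
The invariant functions of a product of two ergodic systems are spanned by products of eigenfunctions with conjugate eigenvalues.

**(F2) The Furstenberg–Zimmer theorem** [17, 18, 19]. A *generalized eigenvector* over a factor $\mathcal F$ of an ergodic system is a vector $F\in L^2(\mathbb C^r)$ such that
$$
F\circ\theta=\rho F,\qquad \mathsf E(F\mid\mathcal F)=0,\qquad \mathsf E(FF^*\mid\mathcal F)=\mathbf I,
$$
where $\rho$ is an $\mathcal F$-measurable unitary matrix. A factor $\mathcal F'\supset\mathcal F$ is a *compact extension* if $L^2(\mathcal F')\ominus L^2(\mathcal F)$ is spanned by coordinates of such vectors times bounded $\mathcal F$-measurable functions. A system is *distal over $\mathcal F$* if it is reached from $\mathcal F$ by a countable, possibly transfinite, tower of compact extensions and increasing limits. It is *distal* if this holds for trivial $\mathcal F$.

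Factors of a distal system are distal, and the system is distal over each of them. Every ergodic system has a largest distal factor $\mathcal D\supset\mathcal K$. It is the smallest factor $\mathcal F$ such that, for all $f,g\in L^2$,
$$
\frac1n\sum_{u<n}\big\|\mathsf{Cov}(f\circ\theta^u,g\mid\mathcal F)\big\|_1\to0 . \tag{4}
$$

**(F3) Ergodicity of relative products** [17, 18]. Let two ergodic systems have factor maps $\pi_1,\pi_2$ onto a rotation $z\mapsto z+z_0$ of a compact group $G$. A *cocycle* is a measurable map $\rho$ from $G$ to a finite-dimensional unitary group. Write $\rho\cong\rho'$ if
$$
\rho(z)\Psi(z)=\Psi(z+z_0)\rho'(z)\quad\text{almost everywhere}
$$
for a measurable unitary $\Psi$. For irreducible cocycles, any nonzero solution $\Psi$ implies equivalence (Schur's lemma).

Let $\mathcal R_i$ be the set of classes of irreducible $\rho$ for which system $i$ has a generalized eigenvector over $\sigma(\pi_i)$ with matrix $\rho(\pi_i)$. Each $\mathcal R_i$ is countable. The conditionally independent coupling over $\pi_1=\pi_2$ is ergodic if and only if $\mathcal R_1\cap\mathcal R_2=\emptyset$.

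**(F4) Darmois–Skitovich** [3]. If two linear forms in finitely many independent real variables are independent, then every variable that enters both forms is Gaussian, possibly degenerate.

**(F5) Gaussian ergodicity.** A centred stationary Gaussian vector process whose coordinates have continuous spectral measures is ergodic. Indeed, by Wiener's lemma its covariances tend to zero along a set of lags of density one, which gives weak mixing.

#### 4.2.2 Quasi-independence

**Lemma 1.** Almost surely, $\mathbf S$ is quasi-independent under $\lambda$.

*Proof.* Let $f$ be a bounded function of $S_j$, and let $g$ be a function of the other sources with $|g|\le1$. By (F1), $f^c$ is a function of $S_j$ determined by the law of $S_j$. Independence and Wiener's lemma give
$$
\mathsf E\Big|\frac1T\sum_{t<T}(f^c\bar g)\circ\theta^t\Big|^2
\le\frac1{T^2}\sum_{s,t<T}\big|\mathsf E\big(f^c\circ\theta^{s-t}\;\overline{f^c}\big)\big|\to0 .
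$$
The average converges almost surely to $\mathsf E_\lambda(f^c\bar g)$, which is therefore zero. Apply this to the complex exponentials of finite linear forms with rational coefficients. They are countably many and have dense span under every law. ∎

The next lemma gives a conditioning that does not depend on $\mathbf B$. The factor $\mathcal K$ would not serve. For example, independent chirps $\cos(at^2+x_jt+y_j)$ have a product with a line at $x_1-x_2$, and conditioning on its phase makes them dependent.

**Lemma 2.** Let $\mathbf B$ be invertible and let $\mathbf V=\mathbf B\mathbf S$ be quasi-independent under $\lambda$. Let $\mathcal D_j$ be the largest distal factor of $V_j$. Then $V_1,\dots,V_M$ are independent given $\mathcal D$, and the law of $V_j$ given $\mathcal D$ equals its law given $\mathcal D_j$.

*Proof.* Let $f$ be a bounded function of $V_j$, and let $h$ be bounded and $\mathcal D_j$-measurable. Then $u=\{f-\mathsf E(f\mid\mathcal D_j)\}h$ is orthogonal to the eigenfunctions of $V_j$, so $u=u^c$ by (F1). Hence $u$ is orthogonal to all functions of $(V_i)_{i\ne j}$. This shows that
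$$
\mathsf E\big(f\mid\mathcal D_j,(V_i)_{i\ne j}\big)=\mathsf E(f\mid\mathcal D_j).
$$
Put $\mathcal F=\bigvee_j\mathcal D_j$. Applying this identity to one coordinate at a time gives
$$
\mathsf E\Big(\prod_jf_j(V_j)\,\Big|\,\mathcal F\Big)=\prod_j\mathsf E\big(f_j(V_j)\mid\mathcal D_j\big) \tag{5}
$$
for bounded $f_j$.

It remains to show that $\mathcal F=\mathcal D$. Maximality of $\mathcal D$ gives $\mathcal F\subset\mathcal D$. Each $V_j$ satisfies (4) over $\mathcal D_j$. By (5) and telescoping, (4) holds over $\mathcal F$ for bounded product functions. It extends to $L^2$ by linearity and density. Thus $\mathcal D\subset\mathcal F$. ∎

#### 4.2.3 Filtering of distal signals

Furstenberg [14] showed that two disjoint integrable processes can be recovered from their sum. We need a version for processes that may share factors or even have the same law.

**Lemma 3.** Let $m_1,\dots,m_M$ be independent real stationary processes of finite variance. Suppose that each is ergodic and distal, and that $m_j(0)$ is orthogonal to the eigenfunctions of $m_j$. For almost every realization, the following holds under $\mathcal L_1(\mathbf m)$. For every $\beta\in\mathbb R^M$, each $m_j$ with $\beta_j\ne0$ is almost surely a function of the path $U=\sum_i\beta_im_i$.

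*Proof.* **Step 1: couplings with a given offset.** Fix $i\ne j$. Let $G$ be the dual of the group of eigenvalues common to $m_i$ and $m_j$, with factor maps $\pi_i,\pi_j$. A stationary coupling of the two laws has *offset* $\zeta$ if $\pi_i-\pi_j=\zeta$ almost surely. Let $\nu_\zeta$ be the coupling with offset $\zeta$ under which the processes are independent given $\pi_j$. Call $\zeta$ *good* if $\nu_\zeta$ is ergodic.

Under the product law, $\pi_i-\pi_j$ has Haar distribution, and by (F1) it generates the invariant $\sigma$-field. So almost every $\zeta$ is good.

If $\zeta$ is good, then $\nu_\zeta$ is the only stationary coupling $\nu$ with offset $\zeta$. This is essentially Berg's quasi-disjointness theorem [15]; see also [16]. We include a proof because we need it for every good $\zeta$.

We show that $\nu=\nu_\zeta$ on $\mathcal F\vee\sigma(m_j)$ for each $\mathcal F$ in a tower from $\sigma(\pi_i)$ to $\sigma(m_i)$. This holds at the base and passes to limits. Suppose it holds for $\mathcal F$, and let $F$ be a generalized eigenvector of $m_i$ over $\mathcal F$. Then
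$$
\tilde F=\mathsf E_\nu\big(F\mid\mathcal F\vee\sigma(m_j)\big)
$$
satisfies $\tilde F\circ\theta=\rho\tilde F$ under both couplings. Under $\nu_\zeta$, the processes are independent given $\mathcal F$. So $\tilde F^*F$ is invariant with mean zero, and it vanishes by ergodicity. Thus
$$
0=\mathsf E_{\nu_\zeta}|\tilde F^*F|^2=\mathsf E_{\nu_\zeta}|\tilde F|^2 .
$$
Hence $F$ has conditional mean zero given $\mathcal F\vee\sigma(m_j)$ under both couplings, and they agree at the next level.

Since $\mathsf E(m_i(0)\mid\pi_i)=0$, we conclude that
$$
\mathsf E\,m_i(0)m_j(0)=0\quad\text{under every stationary coupling with a good offset.} \tag{6}
$$

**Step 2: the exceptional offsets.** For $\rho\in\mathcal R_i$, define the subgroup
$$
G_\rho=\{z\in G:\rho(\cdot+z)\cong\rho\}.
$$
By (F3), $\zeta$ fails to be good exactly when $\rho(\cdot+\zeta)\cong\rho'$ for some $\rho\in\mathcal R_i$ and $\rho'\in\mathcal R_j$. For given $\rho,\rho'$, the set of such $\zeta$ is empty or is a coset $\zeta_{\rho\rho'}+G_\rho$. In the second case $G_\rho$ is null, by Step 1.

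The subgroup $nG$ has finite index, because its annihilator consists of $n$th roots of unity. So the preimage of a null set under $z\mapsto nz$ is null. It follows that almost every $\zeta$ satisfies
$$
n(\zeta-\zeta_{\rho\rho'})\notin G_\rho\quad\text{for all }n\ge1\text{ and all such pairs }\rho,\rho'. \tag{7}
$$
Such a $\zeta$ is good, by the case $n=1$.

Fix a realization whose offsets satisfy (7) for all $i\ne j$. From now on we work under the ergodic law $\mathcal L_1(\mathbf m)$, with Kronecker factor $\mathcal K$. Let $\beta$ be arbitrary.

**Step 3: recovery from $U$ and $\mathcal K$.** This step is Furstenberg's argument. Let $\mathbf m$ and $\tilde{\mathbf m}$ be conditionally independent copies given $\mathcal N=\sigma(U)\vee\mathcal K$. They have the same $U$ and the same values of all the maps $\pi_i$. For $i\ne j$, either copy of $m_i$ and either copy of $m_j$ thus form a stationary coupling with a good offset.

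By (6), the differences $\Delta_j=m_j(0)-\tilde m_j(0)$ are pairwise orthogonal. Since $\sum_j\beta_j\Delta_j=0$, each $\beta_j\Delta_j$ vanishes. So $m_j$ is $\mathcal N$-measurable whenever $\beta_j\ne0$.

**Step 4: removal of $\mathcal K$.** Represent $\mathcal K$ by a factor map $\kappa$ onto a rotation of a compact group $K$. Let $H\subset K$ be the annihilator of the eigenvalue group of $U$.

If a character $\chi$ is not an eigenvalue of $U$, then $\mathsf E(\chi(\kappa)\mid U)=0$. If it is, then $\chi(\kappa)$ is a function of $U$, by simplicity of eigenvalues. Testing on the functions $h(U)\chi(\kappa)$ therefore shows that
$$
\varphi(U,\kappa)\longmapsto\varphi^\eta=\varphi(U,\kappa+\eta),\qquad\eta\in H,
$$
is a law-preserving, strongly continuous action on $L^2(\mathcal N)$. It commutes with $\theta$, and its fixed functions are exactly the functions of $U$.

Take $\eta\in H$ and $i\ne j$ with $\beta_i\beta_j\ne0$, and let $\zeta$ be their offset. Let $p:K\to G$ be dual to the inclusion of eigenvalue groups. The function $\pi_i-p(\kappa)$ is invariant, hence constant. So $(m_i^\eta,m_j)$ is a stationary coupling with offset $\zeta+p(\eta)$.

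We claim that this offset is good. Otherwise, for some $\rho,\rho'$,
$$
\zeta+p(\eta)-\zeta_{\rho\rho'}\in G_\rho . \tag{8}
$$
Let $F$ be a generalized eigenvector of $m_i$ with matrix $\rho(\pi_i)$. It is $\mathcal N$-measurable by Step 3. Since $H$ is compact, some $n\ge1$ makes $n\eta$ so close to zero that $\mathsf E(F^*F^{n\eta})\ne0$. Then $\Psi(z)=\mathsf E(F^{n\eta}F^*\mid\pi_i=z)$ is nonzero and satisfies
$$
\rho\big(z+np(\eta)\big)\Psi(z)=\Psi(z+z_0)\rho(z).
$$
By Schur's lemma, $np(\eta)\in G_\rho$. Multiplying (8) by $n$ now contradicts (7), which proves the claim.

By (6), the differences $m_j^\eta(0)-m_j(0)$ with $\beta_j\ne0$ are pairwise orthogonal. Their $\beta$-weighted sum is $U^\eta(0)-U(0)=0$, so each vanishes. Thus $m_j$ is fixed by $H$ and is a function of $U$. ∎

#### 4.2.4 Proof of Theorem 4

Part (a) is Lemma 1. For the rest, rescale the sources so that $\mathsf EY_j(0)^2=1$. Let $\mathcal D_j$ be the largest distal factor of $S_j$, and define
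$$
m_j(t)=\mathsf E(Y_j(t)\mid\mathcal D_j),\qquad
C_j(s,t)=\mathsf{Cov}(Y_j(s),Y_j(t)\mid\mathcal D_j).
$$
These are functions of $S_j$ determined by its law. The $m_j$ satisfy the hypotheses of Lemma 3. Call source $j$ *conditionally Gaussian* if the law of $Y_j$ given $\mathcal D_j$ is $N(0,C_j)$.

**Step 1: equal covariances produce twins.** Suppose that sources $i\ne j$ are conditionally Gaussian. We show that they are twins almost surely on the event $\{C_i=C_j\}$.

If this event has positive probability, the independent random elements $C_i$ and $C_j$ share an atom. By stationarity, all shifts of the atom have equal mass, so its orbit is finite, say of size $q$. By ergodicity, $C_i$ and $C_j$ lie in this orbit almost surely.

For $C$ in the orbit, the event $\{C_i=C\}$ is $\theta^q$-invariant, and on it $Y_i$ has law $N(0,C)$. Each $Y_i(t)$ has a continuous spectral measure for $\theta^q$, and restriction to an invariant event preserves this. By (F5), $N(0,C)$ is ergodic for $\theta^q$. Hence $\mathcal L_q(Y_i)=N(0,C_i)$, and likewise for $j$. This proves the assertion.

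Discard the null sets of this step and of Lemmas 1 and 3. Given $\lambda$, the path has law $\lambda$. We may therefore also assume that $\mathcal L_1(\mathbf m)$ is the law of $\mathbf m$ under $\lambda$, and that each equality $C_i=C_j$ that holds $\lambda$-almost surely holds in the realization. None of these null sets depends on $\mathbf B$.

**Step 2: orthogonality.** Work under $\lambda$, and scale the rows of $\mathbf B$ to unit length. Put $\mathbf V=\mathbf B\mathbf S$ and $\mathbf Y'=\mathbf B\mathbf Y$. Then $Y_k'(t)=V_k(t)^c$ is a function of $V_k$. By quasi-independence, $\mathbf Y(0)$ and $\mathbf Y'(0)$ both have uncorrelated coordinates. Hence $\mathbf B\mathbf B^\top=\mathbf I$.

Call a row or column *mixed* if it has two or more nonzero entries. If $B_{kj}\ne0$, then row $k$ is mixed if and only if column $j$ is, since both statements mean that $|B_{kj}|<1$.

**Step 3: mixed sources are conditionally Gaussian.** By Lemma 2, both $\mathbf Y$ and $\mathbf Y'$ have independent coordinate processes given $\mathcal D$. Suppose that $B_{kj}B_{lj}\ne0$ with $k\ne l$. Apply (F4), under the conditional law, to the variables $\sum_tc_tY_i(t)$, $i\le M$, for each finitely supported $(c_t)$. It shows that $Y_j$ is Gaussian given $\mathcal D$. By Lemma 2, its conditional mean is $m_j$ and its conditional covariance is $C_j$.

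Also by Lemma 2, the process
$$
\sum_iB_{ki}m_i=\mathsf E(Y_k'\mid\mathcal D)
$$
is a function of $V_k$. Lemma 3 then makes $m_j$ a function of $V_k$. In the same way it is a function of $V_l$. Since $m_j(0)^c=m_j(0)$, quasi-independence of $\mathbf V$ gives $\mathsf E\,m_j(0)^2=0$. So source $j$ is conditionally Gaussian.

**Step 4: matching the covariances.** Let $C_k'$ be the covariance function of $Y_k'$ given $\mathcal D$. Conditional independence gives
$$
\mathbf B\operatorname{diag}_j\{C_j(s,t)\}\,\mathbf B^\top=\operatorname{diag}_k\{C'_k(s,t)\}.
$$
Multiplying on the right by $\mathbf B$ shows that $C_j=C_k'$ whenever $B_{kj}\ne0$.

For a mixed row $k$, let $J$ be the set of mixed columns $j$ with $C_j=C_k'$ $\lambda$-almost surely. It contains the support of row $k$, and its members are pairwise twins by Steps 1 and 3. Any row $l$ whose support meets $J$ is mixed and has $C_l'=C_k'$, so it is supported in $J$. ∎

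#### 4.2.5 The contrast

**Lemma 4.** For all $T$, $\mathsf EQ_T^c(\mathbf W_0)\le11$ and $\mathsf EQ_T^d(\mathbf W_0)\le9\sum_{i<j}\sigma_i\sigma_j$, where $\sigma_j^2=\mathsf ES_j(0)^2$.

*Proof.* At $\mathbf W_0$, the sequences $f_n$ and $g_n$ are independent and stationary, with modulus one. Let $\mu$ be the probability measure with $\mathsf E\,g_n(u)\overline{g_n(0)}=\int e^{\mathrm iu\omega}\mu(d\omega)$. Put $\varepsilon=2^{-l}$ and $c_k=[d_k(f_n)]_\varepsilon$. Then
$$
\mathsf E\big(|a_T|^2\mid f_n\big)=\int\Big|\sum_kc_kD_T(r_k-\omega)\Big|^2\mu(d\omega).
$$
Parseval's identity gives $\sum_k|c_k|^4\le\varepsilon^2$. By (2),
$$
\sum_k|D_T(r_k-\omega)|^{4/3}\le2+2\sum_{u\ge1}(2u)^{-4/3}<4.9 .
$$
Hölder's inequality yields $\mathsf E|a_T|^2\le4.9^{3/2}\varepsilon\le11\varepsilon$. Summing over $n$ and $l$ proves the first bound.

For the second, write $|D_N(x)|^2=\sum_{|u|<N}w_ue^{\mathrm iux}$, where $w_u\ge0$, $\sum_uw_u=1$ and $w_0=1/N$. The derivative of this function is bounded by $N$, so $\Phi_N$ is $3N$-Lipschitz. For $r\in E_N$ and $z\in\mathbb C$,
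$$
\frac1{N^2}\sum_{s=0}^{N^2-1}\Phi_N(e^{\mathrm irs}z)
\le|z|\Big\{\frac1N+\max_{1\le u<N}|D_{N^2}(2ur)|\Big\}\le\frac{3|z|}N. \tag{9}
$$

Replacing $S_i$ by $\theta^sS_i$ does not change $\mathsf Eb_T$. The cyclic shift by $s$ on $\{0,\dots,T-1\}$ differs from $\theta^sS_i$ in $s$ places. For $s<N^2$, the difference has mean squared $\|\cdot\|_T$-norm at most $4N^2\sigma_i^2/T$. By the Cauchy–Schwarz inequality, using the cyclic shift instead changes $\mathsf Eb_T$ by at most
$$
3N\cdot2NT^{-1/2}\sigma_i\sigma_j\le6\sigma_i\sigma_j/N,
$$
because $N^6\le T$.

The cyclic shift multiplies $d_k(S_i)$ by $e^{\mathrm ir_ks}$. Averaging over $s<N^2$ and using (9) gives $\mathsf Eb_T\le9\sigma_i\sigma_j/N$. Now sum over $N=2^l$ and over the pairs. ∎

**Lemma 5.** Almost surely, the following holds for every convergent sequence $\mathbf W_T\to\mathbf W$ in $\mathcal W$.

- (a) If $\mathbf W\mathbf X$ is not quasi-independent under $\lambda$, then $Q_T^c(\mathbf W_T)\to\infty$.
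- (b) If two coordinates of $\mathbf W\mathbf X$ have nonzero amplitudes with a real ratio at an irrational frequency, then $Q_T^d(\mathbf W_T)\to\infty$.

*Proof.* (a) Condition on $\lambda$, and fix $n$ and $\mathbf W$. Write $f=f_n(0)$, $g=g_n(0)$ and $\gamma_n(\mathbf W)=\mathsf E_\lambda(f^c\bar g)$. Identify each function with its sequence of values along the path. We first show that almost surely
$$
\lim_{l\to\infty}\limsup_{T\to\infty}|a_T(n,l;\mathbf W)-\gamma_n(\mathbf W)|=0. \tag{10}
$$

Given $\delta>0$, choose a finite sum $h$ of eigenfunctions with $\|f-f^c-h\|_2<\delta$. Along the path, $h$ is a finite sum of sinusoids. By (2), there is an integer $r$, independent of $T$, such that the sum of $|d_k(h)|^2$ outside some set of at most $r$ indices is at most $\delta^2$.

Fix $\varepsilon=2^{-l}$. For large $T$, the ergodic theorem gives $\|f-f^c-h\|_T<\delta$, and (F1) gives $\max_k|d_k(f^c)|\le\varepsilon$. Clipping is 1-Lipschitz and then leaves $d_k(f^c)$ unchanged, so
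$$
\sum_k\big|[d_k(f)]_\varepsilon-d_k(f^c)\big|^2\le4\delta^2+4r\varepsilon^2 .
$$
Moreover, $\|g\|_T=1$, and $\sum_kd_k(f^c)\overline{d_k(g)}\to\gamma_n(\mathbf W)$ by Parseval's identity and the ergodic theorem. Let $T\to\infty$, then $l\to\infty$, then $\delta\to0$. This proves (10).

We next make the null set independent of $\mathbf W$. Changing $\mathbf W$ to $\mathbf W'$ changes $f_n(t)$ and $g_n(t)$ by at most a constant, depending on $n$, times
$$
\|\mathbf W-\mathbf W'\|_F\sum_{s=0}^n|\mathbf X(t+s)|.
$$
So $\gamma_n$ is Lipschitz, and almost surely the maps $a_T(n,l;\cdot)$ are Lipschitz uniformly in $T$ and $l$. Thus (10) extends from a countable dense set to all $\mathbf W$. It also holds with $\mathbf W_T$ in the argument of $a_T$.

Suppose now that $\mathbf W\mathbf X$ is not quasi-independent. Rational exponentials have dense span, and a common shift moves any finite windows into $s\ge0$. So $\gamma_n(\mathbf W)\ne0$ for some $n$. By (10), for every large $l$,
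$$
\liminf_T|a_T(n,l;\mathbf W_T)|\ge|\gamma_n(\mathbf W)|/2 .
$$
Since $n_T\to\infty$, it follows that $Q_T^c(\mathbf W_T)\to\infty$.

(b) Let $V_i$ and $V_j$ have amplitudes $z_i$ and $z_j$ at the irrational frequency $\omega$. Let $r_k$ be the Fourier frequency nearest to $\omega$ modulo $2\pi$. The sequence $e^{\mathrm i(\omega-r_k)t}$ has variation at most $\pi$ on $0\le t<T$. Summation by parts therefore gives
$$
d_k(V_i)=z_iD_T(\omega-r_k)+o(1),\qquad |D_T(\omega-r_k)|\ge2/\pi,
$$
and similarly for $V_j$.

We have $\Phi_N(z)=|z|$ for real $z$, the set $E_N$ is open, and $b_T(i,j,l;\cdot)$ is Lipschitz uniformly in $T$. Hence
$$
\liminf_Tb_T(i,j,l;\mathbf W_T)\ge4|z_iz_j|/\pi^2\qquad\text{whenever }\omega\in E_{2^l}.
$$

It remains to find infinitely many such $l$. Let $q$ be the denominator of a continued fraction convergent of $\omega/\pi$. For $1\le u<q$, the distance from $u\omega/\pi$ to the integers exceeds $1/(2q)$, so $|\sin(u\omega)|>1/q$. Thus $\omega\in E_N$ when $N$ is the power of two in $(q/2,q]$. There are infinitely many such $q$. ∎

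**Proof of Theorem 1.** Fix a realization for which Theorem 4, Lemma 5 and the property in Condition 2 hold. Let $\mathbf W\in\mathcal W$ have $\operatorname{dist}(\mathbf W,\mathbf W_0)>0$. Then $\mathbf B=\mathbf W\mathbf A$ has no zero row and is not a scaled permutation matrix.

If $\mathbf B\mathbf S$ is not quasi-independent, Lemma 5(a) applies. Otherwise $\mathbf B$ is invertible, so it has a row with two nonzero entries, and Theorem 4 supplies a set $J$. By Condition 2, there is an irrational $\omega$ at which exactly one $j\in J$ has a line. Choose $k\ne l$ with $B_{kj}B_{lj}\ne0$. Both rows are supported in $J$, so their outputs have amplitudes $B_{kj}Z_j(\omega)$ and $B_{lj}Z_j(\omega)$ at $\omega$. Lemma 5(b) applies.

By compactness of $\mathcal W$, for every $\delta>0$,
$$
\inf\{(Q_T^c+Q_T^d)(\mathbf W):\operatorname{dist}(\mathbf W,\mathbf W_0)\ge\delta\}\to\infty
\quad\text{almost surely.} \tag{11}
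$$
The minimum over all of $\mathcal W$ is $O_P(1)$ by Lemma 4. Hence $\Pr\{\operatorname{dist}(\widehat{\mathbf W}_T,\mathbf W_0)\ge\delta\}\to0$. ∎

**Proof of Theorem 3.** Coverage follows from Lemma 4 and Markov's inequality. When there are no twins, Theorem 4 shows that Lemma 5(a) applies to every $\mathbf W$ at positive distance from $\mathbf W_0$. So (11) holds for $Q_T^c$ alone. ∎

#### 4.2.6 Proof of Theorem 2

We no longer assume that the sources are ergodic. Label the two sources 1 and 2. For some $q$, there is an event $\mathcal E$ of positive probability on which $\mathcal L_q(Y_1)=\mathcal L_q(cY_2)$ is a centred Gaussian law for some $c>0$.

Put $\mathcal L=(\mathcal L_q(Y_j))_{j\le M}$. The event $\mathcal E$ is determined by $\mathcal L$, and so is $c$, by Condition 1. Given $\mathcal L$, the backgrounds are independent with laws $\mathcal L_q(Y_j)$.

On $\mathcal E$, let $\mathbf G$ act on the first two coordinates by
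$$
\operatorname{diag}(1,c)^{-1}\,\mathbf O\,\operatorname{diag}(1,c),
$$
with $\mathbf O$ as in Example 3, and as the identity on the others. Given $\mathcal L$, the processes $Y_1$ and $cY_2$ are independent copies of a centred Gaussian process. So $\mathbf G\mathbf Y$ has the same conditional law as $\mathbf Y$.

Let $\mathbf Z$ collect the complex amplitudes $R_{jp}e^{\mathrm i\phi_{jp}}$, which have an almost everywhere positive joint density. Sources 1 and 2 have the same frequencies, so $\mathbf G$ acts invertibly on $\mathbf Z$, one frequency at a time. Finally, draw $\mathbf A$ with standard normal entries, independently of everything else. On $\mathcal E$, the map
$$
(\mathcal L,\mathbf A,\mathbf Z,\mathbf Y)\longmapsto(\mathcal L,\mathbf A\mathbf G^{-1},\mathbf G\mathbf Z,\mathbf G\mathbf Y)
$$
leaves $\mathbf X$ unchanged and sends the joint law to an equivalent measure.

Suppose that $\widetilde{\mathbf W}_T$ is consistent. By dominated convergence, $\operatorname{dist}(\widetilde{\mathbf W}_T,\mathbf A^{-1})\to0$ in probability under the joint law. Convergence in probability is preserved under an equivalent measure. So on $\mathcal E$ we also have $\operatorname{dist}(\widetilde{\mathbf W}_T,\mathbf G\mathbf A^{-1})\to0$ in probability. But $\mathbf G$ is not a scaled permutation matrix, so $\operatorname{dist}(\mathbf A^{-1},\mathbf G\mathbf A^{-1})>0$. This is a contradiction. ∎

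## 5 Conclusion

For one record of stationary sources with nonzero backgrounds, the absence of twins takes the place of the classical identifiability condition. Under it, a single estimator recovers the unmixing matrix, whatever lines or hidden periods the sources share. Without it, separation can be impossible even when the source laws are known.

Some questions remain open. For twins distinguished only by rational lines, or for three or more mutual twins that carry lines, we have shown only that Condition 2 is sufficient. We prove no rate of convergence, and we have not studied the cost of minimizing the contrast.
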